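# Existence of Max-Min Fairness on Compact Sets without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Radunović and Le Boudec proved that a compact convex set in $\mathbb R^N$ has a max-min fair vector for every choice of continuous, strictly increasing utilities. We determine exactly which compact sets have this property: those on which every trade-off curve between two users, with minimal rates guaranteed to the others, is connected. Already for three users, this class contains sets that no change of utilities makes convex. The criterion comes from a bound valid on every nonempty compact set: each leximin maximal vector is max-min fair up to an additive tolerance equal to the largest gap in a trade-off curve. The bound is tight in the worst case and does not depend on $N$. For finite sets of integer vectors, we give an exact criterion for all translates to admit fairness up to one unit. Finally, every nonempty compact set has a fair vector in a weaker sense, the one delivered by water-filling, after almost every translation. The exceptional translations have Hausdorff dimension at most $N-1$ when $N\le3$, and can have dimension $N$ when $N\ge4$.

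## 1 Introduction

### 1.1 Max-Min Fairness

An allocation is max-min fair if any gain for one user causes a loss for a user who has no more than that user [5]. Such an allocation is unique, but it need not exist. The feasible set $\{(0,1),(1,0)\}$ has none.

The standard existence result is Theorem 1 of Radunović and Le Boudec [13]. Call $\phi(x)=(\phi_1(x_1),\dots,\phi_N(x_N))$ a *utility map* if every $\phi_i:\mathbb R\to\mathbb R$ is continuous and strictly increasing. Their theorem says that if $\mathcal X$ is nonempty, compact and convex, then $\phi(\mathcal X)$ has a max-min fair vector for every utility map $\phi$. They ask how far this class can be extended, in particular to discrete sets.

### 1.2 Earlier Approaches to Existence

Later applications typically obtain existence by reduction to this theorem. Examples are the convex rate regions of millimetre-wave backhauls [11] and the log-convex rate regions of 802.11 mesh networks [10]. Abernethy, Schapire and Syed [1] study the leximin optimum on general sets, and their uniqueness theorem also assumes convexity. Behringer [3] studied lexicographic optimization under quasiconcavity assumptions.

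For multicast networks with discrete layers, Sarkar and Tassiulas [14] show that max-min fairness can fail. They replace it by maximal fairness, which need not select a unique vector. A related pairwise comparison of allocations is known as the protective criterion [2], or discrimin ordering [6]. We use it in Section 2.1.

In Chebyshev approximation, convexity has long been replaced by coordinatewise monotone paths. See Dunham's betweenness property [7] and the description of suns in $\ell^\infty(n)$ by Berens and Hetzelt [4]. Condition (d) of our Theorem 2 is Dunham's condition, applied to the downward closure of the feasible set.

### 1.3 When Convexity Does Not Work

Suppose that three flows share a link, and that one of the first two, chosen by the operator, must be transmitted twice. The feasible set is

$$\mathcal X_0=\{x\in\mathbb R_+^3:\ x_1+x_2+x_3+\min(x_1,x_2)\le1\}.\tag{1}$$

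We show in Section 4.1 that no utility map makes this set convex, and yet it has a max-min fair vector for all utilities. Hidden convexity is therefore not the reason why fairness exists.

### 1.4 Our Findings

The first finding is that fairness among $N$ users is controlled by problems with two users. On every nonempty compact set, a leximin maximal vector is max-min fair up to the largest gap in a two-user trade-off curve (Theorem 1). Convex sets and their images under utility maps have no gaps, so this contains the theorem of [13].

The second finding is a converse. A compact set satisfies the conclusion of that theorem if and only if all its trade-off curves are connected (Theorem 2). Among compact sets, no weaker hypothesis is thus possible. Theorem 3 is the counterpart for finite sets of integer vectors, with a tolerance of one unit.

The third finding concerns a weaker form of fairness, which still selects at most one vector. It exists on almost every translate of any nonempty compact set (Theorem 4). In particular, the leximin optimum is unique on almost every translate. We also find the largest possible dimension of the set of exceptions. The weakening is needed, since the statement is false for max-min fairness itself.

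To our knowledge, the reduction to two users, the gap bound and Theorem 4 are new. All results carry over to min-max fairness by a change of sign.

### 1.5 Organization of the Paper

Section 2 gives the definitions and the existence theorems. Section 3 relates them to water-filling, and Section 4 applies them to three scenarios. Section 5 concludes. All proofs are collected in the appendix.

## 2 Max-Min Fairness on Compact Sets

Throughout, $N\ge2$, $I=\{1,\dots,N\}$, and $\mathcal X\subset\mathbb R^N$ is nonempty and compact. Inequalities between vectors, including strict ones, hold in every component. For $S\subseteq I$, we write $x_S$ for the restriction of $x$ and $\mathbf 1_S$ for the indicator vector. We set $\mathbf 1=\mathbf 1_I$ and $e_i=\mathbf 1_{\{i\}}$. The *disposal hull* of $\mathcal X$ is the closed set

$$\mathcal D=\{c\in\mathbb R^N:\ c\le x\text{ for some }x\in\mathcal X\}.$$

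### 2.1 Definitions and Uniqueness

**Definition 1** *Let $\varepsilon\ge0$. A vector $x\in\mathcal X$ is "$\varepsilon$-fair" if, whenever $y\in\mathcal X$ and $y_s>x_s$, there is an index $t$ with*
$$y_t<x_t\le x_s+\varepsilon .$$
*A $0$-fair vector is "max-min fair" [5].*

**Definition 2** *A vector $x\in\mathcal X$ is "weakly fair" if, whenever $y\in\mathcal X$ and $y_s>x_s$, there is an index $t$ with $y_t<\min(x_t,x_s)$.*

In Definition 2, the user who loses is compared with $x_s$ after the change, rather than before it.

A vector is *leximin larger* than another if it is lexicographically larger once both are sorted in nondecreasing order. Every nonempty compact set has a leximin maximal vector [14], [1, Theorem 1]. For $x\ne y$, let $\Delta(x,y)=\{i:x_i\ne y_i\}$. The discrimin ordering [2, 6] is

$$x\succ y\iff \min_{i\in\Delta(x,y)}x_i>\min_{i\in\Delta(x,y)}y_i .$$

We need the following elementary facts.

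**Proposition 1**

1. *If $x\succ y$, then $x$ is strictly leximin larger than $y$.*
2. *A vector $x\in\mathcal X$ is weakly fair if and only if $x\succ y$ for all other $y\in\mathcal X$. It is then the only weakly fair vector and the only leximin maximal vector.*
3. *A max-min fair vector is weakly fair. A weakly fair vector $x$ is max-min fair on $\{y\in\mathcal X:y\ge x-\gamma\mathbf 1\}$ for some $\gamma>0$.*

### 2.2 Trade-Off Curves and the Gap Bound

**Definition 3** *For distinct $s,t\in I$ and $c\in\mathbb R^N$, the "trade-off curve" $C_{st}(c)$ is the set of Pareto maximal points of*
$$\{(x_s,x_t):\ x\in\mathcal X,\ x_k\ge c_k\text{ for all }k\ne s,t\}.\tag{2}$$
*Let $P$ be the set of $t$-coordinates of its points. A "gap" is an open interval contained in the convex hull of $P$ and disjoint from $P$. We denote by $g(\mathcal X)$ the supremum of the lengths of gaps, over all ordered pairs $(s,t)$ and all $c$. It is $0$ if there are no gaps.*

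**Theorem 1** *On any nonempty compact set $\mathcal X$, every leximin maximal vector is $g(\mathcal X)$-fair.*

A competing vector may reduce the rates of many users at once, but their gaps do not add up. The bound is tight for every $N$: the set $\{\lambda e_1,\lambda e_2\}$, with $\lambda>0$, has $g=\lambda$ and has no $\varepsilon$-fair vector for $\varepsilon<\lambda$.

### 2.3 Existence for All Utilities

We count the empty set as connected.

**Theorem 2** *For a nonempty compact set $\mathcal X$, the following are equivalent.*

- *(a) $\phi(\mathcal X)$ has a max-min fair vector for every utility map $\phi$.*
- *(b) $\mathcal X-a$ has a max-min fair vector for every $a\in\mathbb R^N$.*
- *(c) Every trade-off curve of $\mathcal X$ is connected; equivalently, $g(\mathcal X)=0$.*
- *(d) Any two points of $\mathcal D$ are joined by a continuous path in $\mathcal D$ along which each coordinate is constant or strictly monotone.*

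*If $\mathcal X\subset(0,\infty)^N$, they are also equivalent to the existence of a max-min fair vector on $\mathcal X/w=\{(x_i/w_i)_{i\in I}:x\in\mathcal X\}$ for all weights $w>0$.*

We call such sets *gap-free*. If $\mathcal X$ is convex, then so is $\mathcal D$, and segments give (d). This recovers [13, Theorem 1].

The guarantees $x_k\ge c_k$ in (2) cannot be dropped. Every two-dimensional projection of $\{(1,1,0),(1,0,1),(0,1,1)\}$ has a single Pareto point, but the set has no max-min fair vector.

For integer rates, the example $\{e_1,e_2\}$ shows that a tolerance of one unit must be allowed. The criterion then has the same form.

**Theorem 3** *Let $\mathcal X\subset\mathbb Z^N$ be finite and nonempty. Then $\mathcal X-a$ has a $1$-fair vector for every $a\in\mathbb R^N$ if and only if $g(\mathcal X)\le1$.*

### 2.4 Weak Fairness for Almost All Translations

When there are gaps, a small perturbation need not restore max-min fairness. For $\mathcal X=\{e_1,e_2\}$, the set $\mathcal X-a$ has no max-min fair vector whenever $|a_1-a_2|<1$. However, it has a weakly fair vector unless $a_1=a_2$. The next theorem shows that exceptions to weak fairness are always rare. Let

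$$E(\mathcal X)=\{a\in\mathbb R^N:\ \mathcal X-a\text{ has no weakly fair vector}\}.$$

**Theorem 4**

1. *For every nonempty compact $\mathcal X$, the set $E(\mathcal X)$ is meagre and Lebesgue null. If $a_1,\dots,a_N$ are independent random variables without atoms, then almost surely $a\notin E(\mathcal X)$.*
2. *The largest Hausdorff dimension of $E(\mathcal X)$, over all nonempty compact $\mathcal X\subset\mathbb R^N$, is $N-1$ for $N\in\{2,3\}$ and $N$ for $N\ge4$.*

**Corollary 1** *Let $\mathcal X\subset\mathbb R_+^N$ be compact and contain a strictly positive vector. For almost all weights $w>0$, the set $\mathcal X/w$ has a weakly fair vector, and hence a unique leximin maximal vector.*

## 3 Water-Filling on the Disposal Hull

For $c\in\mathcal D$, the *headroom* of user $i$ is

$$h_i(c)=\max\{\delta\ge0:\ c+\delta e_i\in\mathcal D\}.$$

User $i$ is *blocked* at $c$ if $h_i(c)=0$. The following procedure is water-filling [5] run on $\mathcal D$. It is a variant of the Max-min Programming algorithm of [13].

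1. Start with no user frozen.
2. Keep the frozen users at their rates. Give all other users the largest common rate for which the resulting vector $c$ lies in $\mathcal D$.
3. Freeze every unfrozen user who is blocked at $c$. If there is none, report failure.
4. If all users are frozen, return $c$. Otherwise go to step 2.

**Proposition 2** *The procedure stops within $N$ rounds. It returns the weakly fair vector if there is one, and reports failure otherwise.*

On a gap-free set the output is therefore max-min fair. On an arbitrary nonempty compact set, the procedure succeeds for almost every translation, and its output is then $g(\mathcal X)$-fair.

## 4 Example Scenarios

### 4.1 Links with Several Operating Modes

A set $\mathcal X\subset\mathbb R_+^N$ has *free disposal* if $0\le y\le x\in\mathcal X$ implies $y\in\mathcal X$. For such sets, the gap can be bounded one constraint at a time.

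**Proposition 3**

1. *If $\mathcal X_1,\mathcal X_2$ are nonempty, compact and have free disposal, then $g(\mathcal X_1\cap\mathcal X_2)\le\max(g(\mathcal X_1),g(\mathcal X_2))$.*
2. *Let $J\subseteq I$ and $M>0$. Let $f:\mathbb R_+^J\to\mathbb R$ be continuous and strictly increasing in each variable, with $f(0)\le0$. Then $\{x\in[0,M]^N:f(x_J)\le0\}$ is gap-free.*

A link that must use one of finitely many modes, without time sharing, imposes a constraint $\min_j\sum_{i\in J}\alpha_{ij}x_i\le1$, where all $\alpha_{ij}>0$. Any finite number of such constraints may be added to a compact convex region with free disposal, such as a multi-path routing region. A max-min fair vector still exists for all utilities.

These sets lie outside the scope of [13, Theorem 1] in general, even if dominated points are added or removed.

**Proposition 4** *The set $\mathcal X_0$ in (1) is gap-free. No set $\phi(\mathcal C)$, with $\mathcal C$ compact convex and $\phi$ a utility map, has the same disposal hull as $\mathcal X_0$.*

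### 4.2 Discrete Layers

Suppose that user $i$ receives an integer number of layers, each of which uses $A_{li}\ge0$ units of a resource $l$ of capacity $b_l\ge0$. Assume that the matrix $A$ has no zero column. Let $\rho$ be the largest ratio of two positive entries in the same row.

**Proposition 5** *The set $\mathcal X=\{x\in\mathbb Z_+^N:Ax\le b\}$ satisfies $g(\mathcal X)\le\lceil\rho\rceil$.*

Every leximin maximal allocation is thus fair up to $\lceil\rho\rceil$ layers, whatever the size of the network. For a $0$–$1$ matrix the tolerance is one layer, as in the pseudo-bottleneck arguments of [14].

### 4.3 Unsplittable Routing

Two flows must each choose one of two parallel links, of capacities $1$ and $2$. The Pareto points are $(1,2)$ and $(2,1)$, so $g=1$. Weighted max-min fairness fails whenever $1/2<w_1/w_2<2$, while weak fairness fails only when $w_1=w_2$.

By Corollary 1, weak fairness exists for almost all weights in every finite network with unsplittable routing, provided that all flows can have positive rates simultaneously. Further closed constraints of any kind may be added, as long as that proviso still holds.

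## 5 Conclusion

On compact sets, the existence of max-min fairness for all utilities is equivalent to the connectedness of two-user trade-off curves. When these curves are disconnected, their largest gap bounds the unfairness of the leximin optimum, and weak fairness exists for almost every translation. We have not studied the complexity of computing $g(\mathcal X)$, or systems with infinitely many users.

## A Proofs

### A.1 Proof of the Ordering Properties

**Proof of Proposition 1:** Write $\Delta=\Delta(x,y)$.

(1) Let $\mu=\min_\Delta y_i$. The two vectors have the same components below $\mu$, and $x$ has fewer components equal to $\mu$. At the first place where the sorted vectors differ, $y$ therefore has the value $\mu$ and $x$ has a larger one.

(2) Let $x$ be weakly fair and $y\ne x$. Choose $s\in\Delta$ minimizing $x_s$. If $y_s<x_s$, then $x\succ y$. If $y_s>x_s$, Definition 2 gives $t\in\Delta$ with $y_t<x_s$, and again $x\succ y$. Conversely, if $x\succ y$, an index $t\in\Delta$ minimizing $y_t$ satisfies Definition 2 for every $s\in\Delta$. Uniqueness follows from (1).

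(3) The first claim is immediate. For the second, choose $\gamma>0$ no larger than any positive difference between components of $x$. Let $y\ge x-\gamma\mathbf 1$ and $y_t<\min(x_t,x_s)$. Then $x_t-x_s<\gamma$, so $x_t\le x_s$. q.e.d.

**Lemma 1** *If $x$ is leximin maximal on $\mathcal X$, $z\in\mathcal X$ and $z_s>x_s$, then some $t$ satisfies $z_t<x_t$ and $z_t\le x_s$.*

**Proof:** Suppose not, and let $\mu=\min_{\Delta(x,z)}x_i\le x_s$. Every $i\in\Delta(x,z)$ has either $z_i>x_i\ge\mu$ or $z_i>x_s\ge\mu$. Thus $z\succ x$, contrary to Proposition 1. q.e.d.

### A.2 Proof of the Gap Bound

As in [13], we start from a leximin maximal vector. In place of a convex combination, we lower the rates of richer users one at a time. Each step involves a single trade-off curve.

Say that $t\ne s$ *obstructs* $s$ at $c\in\mathcal D$ if $s$ is blocked at $c$ but is not blocked at $c-\lambda e_t$ for some $\lambda>0$. Equivalently, $s$ is blocked at $c$ and there is a *witness* $y\in\mathcal X$ with $y_s>c_s$ and $y_k\ge c_k$ for all $k\ne t$. A witness necessarily has $y_t<c_t$.

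**Lemma 2** *The number $g(\mathcal X)$ is the supremum of $h_t(c)$ over all $(s,t,c)$ such that $t$ obstructs $s$ at $c$, with $\sup\emptyset=0$. Moreover, $g(\mathcal X)=0$ if and only if all trade-off curves are connected.*

**Proof:** The set (2) is compact, so each of its points lies below a point of its trade-off curve.

Let $t$ obstruct $s$ at $c$, with $h=h_t(c)>0$. Since $s$ is blocked, $(c_s,c_t+h)\in C_{st}(c)$. A point $q$ of the curve above the projection of a witness has $q_s>c_s$, hence $q_t<c_t$. A point $p$ of the curve with $c_t\le p_t<c_t+h$ would need $p_s>c_s$ in order to be Pareto maximal. This is impossible because $s$ is blocked. So $(c_t,c_t+h)$ is a gap, and $h\le g(\mathcal X)$.

Conversely, take a curve $C=C_{st}(c)$, with $P$ as in Definition 3. Let $v\notin P$ lie between two points of $P$. Let $u$ be the largest $s$-coordinate of a point of (2) whose $t$-coordinate is at least $v$. Obtain $c'$ from $c$ by setting $c'_s=u$ and $c'_t=v$. Then $c'\in\mathcal D$, user $s$ is blocked at $c'$, and
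$$(u,\,v+h_t(c'))\in C.$$
In particular $h_t(c')>0$. There is $q\in C$ with $q_t<v$, and Pareto maximality gives $q_s>u$. Hence $t$ obstructs $s$ at $c'$. If $v$ belongs to a gap $(\alpha,\beta)$, then $h_t(c')\ge\beta-v$. Letting $v\downarrow\alpha$ proves the formula.

If $g(\mathcal X)=0$, the formula shows that no such $v$ exists. Both coordinate projections of every nonempty curve are then intervals. The curve is the graph of a strictly decreasing bijection between intervals. Such a bijection is continuous, so the curve is connected. Conversely, a connected curve has no gap. q.e.d.

**Lemma 3** *Let $s$ be blocked at $c\in\mathcal D$. Let $W\subseteq I\setminus\{s\}$ satisfy $h_t(c)>g(\mathcal X)$ for all $t\in W$. Then no $y\in\mathcal D$ satisfies both $y_s>c_s$ and $y_k\ge c_k$ for all $k\notin W$.*

**Proof:** Suppose that $y$ exists. For each $t\in W$ in turn, replace $c_t$ by $\min(c_t,y_t)$. Lowering other coordinates cannot reduce the headroom of $t$. When its turn comes, $t$ therefore does not obstruct $s$, by Lemma 2, and $s$ remains blocked. The final vector lies below $y$, and its $s$-coordinate is less than $y_s$. So $s$ is not blocked there, a contradiction. q.e.d.

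**Proof of Theorem 1:** Write $g=g(\mathcal X)$. Let $x$ be leximin maximal, let $y\in\mathcal X$ have $y_s>x_s$, and put $W=\{t:y_t<x_t\}$. Suppose that $x_t>x_s+g$ for all $t\in W$. Choose $\lambda>x_s$ with $x_t-\lambda>g$ for all $t\in W$. Let $c$ equal $\lambda$ on $W$ and $x$ elsewhere. Then $c\le x$, so $c\in\mathcal D$ and $h_t(c)>g$ for $t\in W$.

If $z\in\mathcal X$ and $z\ge c$, then $z_t<x_t$ is possible only for $t\in W$, where $z_t\ge\lambda>x_s$. Lemma 1 gives $z_s\le x_s=c_s$. Thus $s$ is blocked at $c$, and $y$ contradicts Lemma 3. q.e.d.

### A.3 Proof of the Existence Criteria

For necessity, we move an obstruction to the origin. Fairness then forces the obstructing user to rise above the user it obstructs.

**Proof of Theorem 2:** The two forms of (c) agree by Lemma 2.

*(c) implies (a).* Since $\mathcal X$ is bounded, a constraint $\phi_k(x_k)\ge c_k$ selects the same points of $\mathcal X$ as some constraint $x_k\ge c'_k$. The trade-off curves of $\phi(\mathcal X)$ are therefore continuous images of those of $\mathcal X$, and so are connected. Apply Theorem 1 to the compact set $\phi(\mathcal X)$.

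*(a) implies (b).* Translations are utility maps.

*(b) implies (c).* Otherwise, by Lemma 2, some $t$ obstructs some $s$ at a point $c$ with $h_t(c)>0$. Translate so that $c=0$, and let $x$ be max-min fair. It is leximin maximal and $0\in\mathcal D$, so $x\ge0$. Since $s$ is blocked, $x_s=0$.

There is $z\in\mathcal X$ with $z\ge0$ and $z_t>0$. If $x_t=0$, fairness gives $k$ with $z_k<x_k\le0$, which is impossible. So $x_t>0$. Now let $y$ be a witness. Fairness gives $k$ with $y_k<x_k\le x_s=0$. The only negative coordinate of $y$ is $y_t$, so $k=t$. This contradicts $x_t>0$.

*(d) implies (c).* Suppose again that $t$ obstructs $s$ at $c$, with $h=h_t(c)>0$. Both $c+he_t$ and $c+\delta e_s-\lambda e_t$ lie in $\mathcal D$, for some $\delta,\lambda>0$. Join them by a path as in (d). A point $z$ shortly after its start has $z\ge c$ and $z_s>c_s$, although $s$ is blocked.

*(c) implies (d).* Let $p,q\in\mathcal D$, $U=\{i:q_i>p_i\}$ and $W=\{i:q_i<p_i\}$. Let $c$ equal $(p+q)/2$ on $W$ and $p$ elsewhere. Then $c\in\mathcal D$, and the users in $W$ have positive headroom at $c$. By Lemma 3 with $y=q$, no $s\in U$ is blocked at $c$. So $c+\eta e_s\in\mathcal D$ for some $\eta>0$ and all $s\in U$.

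Suppose that $c+2\delta\mathbf 1_V\in\mathcal D$ for some $V\subset U$ and $\delta>0$, and let $s\in U\setminus V$. At $c+\delta\mathbf 1_V$, the users in $V$ have positive headroom. Lemma 3, applied with the set $V$ and $y=c+\eta e_s$, shows that $s$ is not blocked there. By induction on $V$, we get $c+\delta\mathbf 1_U\in\mathcal D$ for all small $\delta>0$.

This point lies strictly between $p$ and $q$ in each coordinate of $U\cup W$, agrees with both elsewhere, and is their midpoint on $W$. Exchanging $p$ and $q$ gives a point of the same kind that is their midpoint on $U$.

Set $\Gamma(0)=p$ and $\Gamma(1)=q$. Define $\Gamma$ on the dyadic rationals by inserting such points between neighbours. Use midpoints on $W$ in odd generations and on $U$ in even generations. Every pair of neighbours has the same sets $U$ and $W$. In generation $n$, neighbours differ in coordinate $i$ by at most $2^{-\lfloor n/2\rfloor}|p_i-q_i|$.

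Each coordinate of $\Gamma$ is thus uniformly continuous, and is constant or strictly monotone. Its continuous extension to $[0,1]$ has the same properties. The resulting path lies in $\mathcal D$ because $\mathcal D$ is closed.

*Weights.* Let $\mathcal X\subset(0,\infty)^N$. Condition (a) covers all weights. Conversely, fairness is preserved when the same strictly increasing function is applied to all coordinates. Existence for all weights therefore gives (b) for $\log\mathcal X$. So $\log\mathcal X$ satisfies (c), and so does its image $\mathcal X$ under the utility map $\exp$. q.e.d.

**Proof of Theorem 3:** Sufficiency follows from Theorem 1, since $g$ is invariant under translation.

Let $g(\mathcal X)>1$. Some $t$ obstructs some $s$ at a point $c$ with $h_t(c)>1$. Since $s$ is blocked, $c_s$ is an integer. Rounding all coordinates of $c$ up preserves the obstruction, and makes $h_t(c)$ a positive integer. After an integer translation, we may assume that $c=0$.

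Put $\eta_s=0$, $\eta_t=1/3$, and $\eta_k=2/3$ for all other $k$. Suppose that $x+\eta$ is $1$-fair on $\mathcal X+\eta$. Whenever $y\in\mathcal X$ and $y_i>x_i$, there is then $k\ne i$ with
$$y_k<x_k\quad\text{and}\quad x_k+\eta_k\le x_i+\eta_i+1.\tag{3}$$

If some $x_i\le-1$, apply (3) to a vector $y\ge0$. Then $x_k\ge1$, while the right side is below $1$. This is impossible, so $x\ge0$, and consequently $x_s=0$.

If $x_t=0$, apply (3) with $i=t$ to a vector $y\ge0$ with $y_t\ge1$. Then $x_k\ge1$, so $k\ne s,t$, and we get $5/3\le4/3$. Hence $x_t\ge1$.

Finally, apply (3) with $i=s$ to a witness $y$. Either $k=t$ or $y_k\ge0$, and in both cases $x_k\ge1$. This gives $4/3\le1$, a contradiction. q.e.d.

### A.4 Proof of Almost Sure Existence

When weak fairness fails, there is a group of users who cannot all be raised together, although every proper subgroup can. We sort such situations into countably many types, and show that each type occurs at most once on any line in a suitable coordinate direction. Varying one coordinate at a time is also the idea behind the isolation lemma [12].

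A *type* $\theta=(F,S,r,b)$ consists of disjoint sets $F,S\subseteq I$ with $|S|\ge2$, and vectors $r\in\mathbb Q^{I\setminus F}$ and $b\in\mathbb Q^S$. Define the compact set
$$\mathcal Y_\theta=\{z_F:\ z\in\mathcal X,\ z_{I\setminus F}\ge r\}.$$
Let $E_\theta$ be the set of all $a\in\mathbb R^N$ for which some $c\in\mathbb R^N$ and $m\in\mathbb R$ satisfy the following conditions.

- (i) $c_i=a_i+m$ for all $i\notin F$.
- (ii) If $F\ne\emptyset$, then $c_F-a_F$ is weakly fair on $\mathcal Y_\theta-a_F$.
- (iii) $c_S<b$. For each $i\in S$, the vector equal to $b$ on $S\setminus\{i\}$ and to $c$ elsewhere lies in $\mathcal D$.
- (iv) $c+\delta\mathbf 1_S\notin\mathcal D$ for all $\delta>0$.

When $|F|=1$, condition (ii) says that $c_F=\max\mathcal Y_\theta$.

**Lemma 4** *Every $a\in E(\mathcal X)$ belongs to some $E_\theta$.*

**Proof:** Let $x-a$ be leximin maximal on $\mathcal X-a$. For $y\in\mathcal X\setminus\{x\}$, put
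$$\ell(y)=\min_{i\in\Delta(x,y)}(x_i-a_i).$$
Call $y$ a *rival* if $y_i-a_i\ge\ell(y)$ for all $i\in\Delta(x,y)$. Rivals exist by Proposition 1(2). Since $\ell$ takes finitely many values, we can choose a rival $y$ for which $m=\ell(y)$ is smallest. Define
$$c_i=\min(x_i,a_i+m),\qquad F=\{i:x_i-a_i<m\},\qquad H=\{i:x_i-a_i>m\}.$$
Then (i) holds, and $y\ge c$. Choose $s\in\Delta(x,y)$ with $x_s-a_s=m$. We have $y_s>x_s=c_s$.

Call $V\subseteq I$ *raisable* if $c+\delta\mathbf 1_V\in\mathcal D$ for some $\delta>0$. The vectors $x$ and $y$ show that $H$ and $\{s\}$ are raisable. Suppose that their union is raisable, and take $z\in\mathcal X$ above $c+\delta\mathbf 1_{H\cup\{s\}}$. Then $z_s>x_s$. Also, $z_t<x_t$ is possible only for $t\in H$, where $z_t-a_t>m=x_s-a_s$. This contradicts Lemma 1 on $\mathcal X-a$.

Let $S$ be a minimal non-raisable subset of $H\cup\{s\}$. It is disjoint from $F$, has at least two elements, and satisfies (iv). By minimality, (iii) holds for any rational $b>c_S$ close enough to $c_S$.

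If $F$ is empty, any $r$ will do. Otherwise let $m_0=\max_{i\in F}(x_i-a_i)<m$, and choose a rational $r$ with $m_0<r_i-a_i<m$ for $i\notin F$. Then $c_F=x_F\in\mathcal Y_\theta$.

Consider $z\in\mathcal X$ with $z_{I\setminus F}\ge r$ and $z_F\ne x_F$. We have $\ell(z)\le m_0<m$, so $z$ is not a rival. Hence $z_j-a_j<\ell(z)$ for some $j\in\Delta(x,z)$. The choice of $r$ forces $j\in F$. Therefore $x_F-a_F\succ z_F-a_F$, and (ii) follows from Proposition 1(2). q.e.d.

**Lemma 5** *Let $(a,c,m)$ and $(a',c',m')$ satisfy (i)–(iv) for the same type.*

1. *If $c_k\le c'_k$ for all $k\notin S$, then $c'_S\le c_S$.*
2. *If $s\in S$ and $a_k=a'_k$ for all $k\ne s$, then $a=a'$.*

**Proof:** (1) Suppose that $c'_i>c_i$ for some $i\in S$. The vector given by (iii) for $c'$ and $i$ lies in $\mathcal D$. It is at least $c$ outside $S$, and strictly above $c$ on $S$. This contradicts (iv) for $c$.

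(2) Since $a_F=a'_F$, condition (ii) and the uniqueness of weakly fair vectors give $c_F=c'_F$. By symmetry, assume that $m\le m'$. By (i), $c_k\le c'_k$ for all $k\notin S$, so $c'_S\le c_S$.

Taking $t\in S\setminus\{s\}$ gives $a_t+m'\le a_t+m$, and hence $m=m'$. Now $c$ and $c'$ agree outside $S$. Applying (1) in both directions gives $c_S=c'_S$, and so $a_s=a'_s$. q.e.d.

**Proof of Theorem 4, part 1:** The triples $(a,c,m)$ satisfying (i)–(iv) form a Borel set. For (i), (iii) and (iv) this is clear, since $\mathcal D$ is closed and $\delta$ may be taken rational. Condition (ii) requires $c_F\in\mathcal Y_\theta$. It also excludes, for each $j\in F$ and integer $n\ge1$, the existence of $y\in\mathcal Y_\theta$ with
$$y_j\ge c_j+1/n,\qquad y_t-a_t\ge\min(c_t-a_t,\,c_j-a_j)\quad\text{for all }t\in F.$$
Each excluded set is closed, because $\mathcal Y_\theta$ is compact.

Thus $E_\theta$ is a projection of a Borel set. Such sets are universally measurable and have the Baire property [9, Section 21]. By Lemma 5, for $s\in S$, each line parallel to $e_s$ meets $E_\theta$ at most once. By Fubini's theorem, $E_\theta$ is null for Lebesgue measure and for every product of atomless probability measures.

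By the Kuratowski–Ulam theorem, a set with the Baire property whose sections in one direction are all meagre is itself meagre [9, Theorem 8.41]. So $E_\theta$ is meagre. There are countably many types, and Lemma 4 completes the proof. q.e.d.

**Proof of Theorem 4, part 2:** Let $N\le3$ and fix a type. There are two cases.

Suppose that $F\cup S=I$. Since $|F|\le1$, condition (ii) determines $c_F$ independently of $a$. Lemma 5(1) then determines $c_S$. For distinct $s,t\in S$, the set $E_\theta$ lies in the hyperplane $a_s-a_t=c_s-c_t$.

Otherwise $N=3$, $F=\emptyset$ and, say, $S=\{1,2\}$. For two admissible vectors with $c_3\le c'_3$, Lemma 5(1) gives
$$\|c'-c\|_1=(c'_3-c'_1-c'_2)-(c_3-c_1-c_2).$$
These vectors therefore form a Lipschitz image of a subset of $\mathbb R$. As $a=c-m\mathbf 1$, the set $E_\theta$ has dimension at most $2$.

By Lemma 4, $E(\mathcal X)$ has dimension at most $N-1$. The set $\{e_1,e_2\}$ attains this value.

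Now let $N=4$. For a binary sequence $(\omega_n)_{n\ge1}$, put
$$\tau=\sum_{n\ge1}\omega_n2^{-n},\qquad u=\sum_{n\ge1}\omega_{(2n)^2}2^{-n},\qquad v=\sum_{n\ge1}\omega_{(2n+1)^2}2^{-n}.$$
Let $K\subset\mathbb R^3$ be the compact set of these triples. Let $K'$ be the part where $\tau$ is not a dyadic rational. Such a $\tau$ determines the sequence, and hence $u$ and $v$.

Choose the bits independently and uniformly. Almost surely none of $\tau,u,v$ is dyadic. Their first $n$ digits involve at least $3n-\sqrt n$ distinct bits. A dyadic cube of side $2^{-n}$ therefore has probability at most $2^{-3n+\sqrt n}$.

The mass distribution principle [8, Chapter 4] says that a set has dimension at least $d$ if it carries a probability measure giving mass $O(\delta^d)$ to balls of radius $\delta$. Apply it to the product of our measure with the uniform measure on $[0,1]^k$. It shows that $K'\times\mathbb R^k$ has dimension $3+k$.

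Define the compact set
$$\mathcal X=\{(\tau,-\tau,u+1,v),\ (\tau,-\tau,u,v+1):\ (\tau,u,v)\in K\}.$$
Take $(\tau,u,v)\in K'$, $m\in\mathbb R$ and $a=(\tau,-\tau,u,v)-m\mathbf 1$. The set $\mathcal X-a$ contains $m\mathbf 1+e_3$ and $m\mathbf 1+e_4$. Every other point comes from some $\tau'\ne\tau$, so one of its first two components is below $m$. There are thus two leximin maximal vectors, and $a\in E(\mathcal X)$.

The map $(\tau,u,v,m)\mapsto a$ is a linear isomorphism, so $E(\mathcal X)$ has dimension $4$. For $N>4$, append $N-4$ constant coordinates. They do not affect $\succ$, so the exceptional set becomes $E(\mathcal X)\times\mathbb R^{N-4}$, of dimension $N$. q.e.d.

**Proof of Corollary 1:** Let $p\in\mathcal X$ be strictly positive. It suffices to consider $w\in[1/L,L]^N$ for each integer $L\ge2$. Put $\delta=\min_ip_i/L^2$ and $\mathcal X'=\{x\in\mathcal X:x\ge\delta\mathbf 1\}$, which contains $p$.

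Apply Theorem 4 to $\log\mathcal X'$ with $a=\log w$. For almost all $w$, it gives a weakly fair vector $x/w$ on $\mathcal X'/w$. Any $y\in\mathcal X\setminus\mathcal X'$ has an index $t$ with
$$y_t/w_t<\delta L\le\min_ip_i/w_i\le\min_ix_i/w_i .$$
Hence $x/w$ is weakly fair on all of $\mathcal X/w$. q.e.d.

### A.5 Proof of Correctness of Water-Filling

**Proof of Proposition 2:** The maximum in step 2 exists because $\mathcal D$ is closed and bounded above. The common rate never decreases, and every round either freezes a user or stops.

Let $x$ be weakly fair. Assume inductively that the frozen users are those in the lowest levels of $x$, at their rates in $x$. Let $m$ be the next level, and put $c_i=\min(x_i,m)$. Then $c\in\mathcal D$. By Definition 2, every $s$ with $x_s=m$ is blocked at $c$. Users with $x_i>m$ are not blocked. The next round therefore reaches exactly $c$ and freezes exactly the users at level $m$. So the procedure returns $x$.

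Conversely, suppose that it returns $x\in\mathcal D$. User $s$ was frozen at the vector $c$ with $c_i=\min(x_i,x_s)$, and was blocked there. If $y\in\mathcal X$ and $y_s>x_s$, it follows that $y_t<\min(x_t,x_s)$ for some $t$. In particular, a vector of $\mathcal X$ above $x$ must equal $x$. Hence $x\in\mathcal X$, and $x$ is weakly fair. q.e.d.

### A.6 Proofs for the Example Scenarios

Write $c^+$ for the componentwise positive part of $c$. Under free disposal, $c\in\mathcal D$ if and only if $c^+\in\mathcal X$.

**Proof of Proposition 3:** (1) The hull of the intersection is the intersection of the hulls, so each headroom is the minimum of the two headrooms. If $t$ obstructs $s$ at $c$ in the intersection, then $s$ is blocked for one of the sets $\mathcal X_j$. The witness belongs to that set, so $h_t(c)\le g(\mathcal X_j)$. Apply Lemma 2.

(2) Let $t$ obstruct $s$ at $c$, with witness $y$. Then $0\le c_s<y_s\le M$ and $c_t>y_t\ge0$. Since $s$ is blocked and $f$ is continuous, $s\in J$ and $f(c_J^+)=0$. If $t\notin J$, then $f(y_J)>0$, which is impossible. So $t\in J$, and $h_t(c)=0$. Apply Lemma 2. q.e.d.

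**Proof of Proposition 4:** The first claim follows from Proposition 3.

Suppose that $\phi(\mathcal C)$ has the same hull as $\mathcal X_0$. The unit vectors are Pareto maximal in this hull, so they belong to $\phi(\mathcal C)$. Hence $\psi_i=\phi_i^{-1}$ is defined on $[0,1]$, and
$$\psi(\mathcal X_0)=(\mathcal C-\mathbb R_+^3)\cap\{u:u\ge\psi(0)\}$$
is convex.

We first show that $\psi_1$ cannot have right derivative zero at any $v\in(0,1/3)$. Choose $z>0$ with $v+z+\min(v,z)=1/2$. The section $x_2=z$ of $\mathcal X_0$ has upper boundary
$$x_3=\beta(x_1)=1-z-x_1-\min(x_1,z).$$
For small $h\ge0$ we have $\beta(v+h)=1/2-\alpha h$, with $\alpha\in\{1,2\}$. The function $\psi_3\circ\beta\circ\phi_1$ is concave and strictly decreasing on a neighbourhood of $\psi_1(v)$. Its right derivative there is thus finite and negative, so
$$\lim_{h\downarrow0}\frac{\psi_3(1/2)-\psi_3(1/2-\alpha h)}{\psi_1(v+h)-\psi_1(v)}\in(0,\infty).$$
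Consequently, $\psi_1$ has right derivative zero at $v$ if and only if $\psi_3$ has left derivative zero at $1/2$. If this held for one $v\in(0,1/3)$, it would hold for all. The continuous function $\psi_1$ would then be constant on that interval, which is false. The same argument applies to $\psi_2$.

Monotone functions are differentiable almost everywhere. So there is $v\in(0,1/3)$ at which $\psi_1$ and $\psi_2$ both have finite positive derivatives. For small $h>0$, the points
$$(v+2h,\ v-h,\ 1-3v)\quad\text{and}\quad(v-h,\ v+2h,\ 1-3v)$$
lie in $\mathcal X_0$. For $i=1,2$, the midpoint of their images under $\psi$ has $i$-th coordinate $\psi_i(v)+h\psi_i'(v)/2+o(h)>\psi_i(v)$. By convexity, $\mathcal X_0$ contains a point with $x_1,x_2>v$ and $x_3=1-3v$. This contradicts (1). q.e.d.

**Proof of Proposition 5:** Let $t$ obstruct $s$ at $c$, with witness $y$, and put $c'=\lceil c^+\rceil\in\mathcal X$. Since $s$ is blocked, $c'_s=c_s$, and some row $l$ has $(Ac')_l+A_{ls}>b_l$. The feasible vector $y$ is at least $c'+e_s$ outside coordinate $t$, so $A_{lt}>0$.

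The integer $h_t(c')$ satisfies
$$A_{lt}h_t(c')\le b_l-(Ac')_l<A_{ls},$$
and is therefore at most $\lceil\rho\rceil-1$. Finally, $c_t>y_t\ge0$, so
$$h_t(c)=h_t(c')+\lceil c_t\rceil-c_t<\lceil\rho\rceil .$$
Lemma 2 gives the claim. q.e.d.
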